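# ONLINE CACHING WITH KNOWN DEMANDS AND UNKNOWN FETCHING PRICES: TIGHT LOGARITHMIC BOUNDS AGAINST THE LOOKAHEAD GENIE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask how much of the cache hit of a $T$ slot lookahead genie can be earned under a time average fetching budget when the price of fetching varies arbitrarily. Shashank and Bharath state that a Drift-Plus-Penalty (DPP) algorithm approaches the genie as its demand predictor becomes exact. We show that no algorithm does so, even one that is told the entire demand sequence in advance. Let $n$ be the ratio of catalog size to cache size, $P$ the ratio of the highest to the lowest price, and $M$ the number of slots whose budget pays for one refill at the highest price. Let $\Lambda=\ln\min\{n,P,M\}$. For fractional caches, known demands and long blocks, we prove that the optimal fraction of the genie's hit lies between $(1-o(1))/\Lambda$ and $(4+o(1))/\Lambda$ as $\Lambda\to\infty$. Its reciprocal is $\ln n+\mathcal O(\ln\ln n)$ when $P$ and $M$ are sufficiently large relative to $n$. It is $\ln P-\ln\ln P+\mathcal O(1)$ when $n$ and $M$ are sufficiently large relative to $P$. The impossibility result persists if the algorithm gets any constant multiple of the genie's budget. The guarantee is attained on every sample path by a deterministic DPP algorithm that uses a demand forecast for the current block.

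***Index Terms*—** Caching, lower bounds, time-varying prices, drift-plus-penalty algorithm, lookahead, prediction.

## 1. INTRODUCTION

A cache is refilled over a link whose cost changes with congestion, channel quality and tariffs. The server therefore faces two questions: what will be requested, and when will fetching next be cheap? Most work on online caching addresses the first. Low regret against a static cache is achievable without fetching costs [4], with them [5], and with predictions [6]. For moving benchmarks or limited switching, lower bounds are known from metrical task systems and learning with experts [7, 8, 9]. These keep the price of movement fixed and hide the future demands. The recent lower bound in [10] reveals the future, but it needs the algorithm's movement budget to be smaller than the benchmark's. Time-varying prices have been considered for stochastic download costs [11], and for leased storage against a static benchmark [12].

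Shashank and Bharath [1] study a model that contains both questions. Demands are arbitrary, the movement in slot $t$ is weighted by a bounded price $\delta_t$, and the time average cost is constrained. Their benchmark is the $T$ slot lookahead genie of Neely [2]. Their Corollary 1 bounds the loss to this genie by the prediction error plus terms that can be made to vanish. It thus suggests that unknown prices are harmless, as they are in [2], where the reward and cost of an action do not depend on the previous action.

The closest lower bounds that we know of come from other problems. In one-way trading [13], a logarithmic loss arises because an irrevocable budget may be spent too early. A virtual queue averages that difficulty out over many blocks. Canetti and Irani [14] prove a bound of order $\sqrt{\log\mu/\log\log\mu}$ for randomized preemptive scheduling, where $\mu$ measures the spread of job values and lengths. Their jobs are unknown in advance and pay only on completion. A cache with known demands sees every job in advance and is paid slot by slot, so their bound does not apply.

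**Contributions of the paper:** We determine, up to a constant factor, the loss caused by price uncertainty alone when blocks are long. First, we construct one fixed demand sequence and a two-valued random price under which every policy loses a logarithmic factor (Theorem 1). In particular, Corollary 1 of [1] cannot hold for any algorithm. Second, we give a DPP algorithm for fractional caches that loses only a logarithmic factor, given the demands of the current block (Theorem 2). The two results agree up to a factor $4+o(1)$. They have the same leading constant when either the catalog ratio or the price ratio is by far the smallest parameter (Corollary 1). Finally, an example shows that short forecasts can be exponentially worse than block-long ones (Proposition 1).

We use several known ideas. The virtual queue is from [1, 2, 3]. Making all scales equally valuable to the offline optimum is familiar from one-way trading [13]. The algorithm uses exponential congestion prices [15, 16], classification by value [17], the earliest-finish rule [18], and the marginal value argument for greedy submodular maximization [19].

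## 2. CACHING MODEL AND PROBLEM SETUP

There are $F$ files and a cache of integer size $C\le F$. In slot $t$, the demand is $\Theta_t=(\theta_{f,t})_f$ and the price is $\delta_t$. As in the analysis of [1], the cache is a point of
$$\mathcal X:=\{X\in[0,1]^F:\mathbf 1^\top X=C\}.$$
A policy, possibly randomized, chooses $X_t\in\mathcal X$ after seeing $\delta_1,\dots,\delta_t$. Over $R$ blocks of $T$ slots, its average hit and average fetching cost are
$$\Phi:=\frac1{RT}\sum_{t=1}^{RT}\Theta_t^\top X_t,\qquad \Psi:=\frac1{RT}\sum_{t=1}^{RT}\delta_t\|X_t-X_{t-1}\|_1 .$$
The budget is $\nu>0$ per slot. In block $r\in\{0,\dots,R-1\}$, the genie knows both demands and prices and solves
$$\texttt{Problem (*):}\quad H_r^*:=\max_{X_t\in\mathcal X}\sum_{t=rT+1}^{(r+1)T}\Theta_t^\top X_t\quad\text{subject to}\quad\sum_{t=rT+2}^{(r+1)T}\delta_t\|X_t-X_{t-1}\|_1\le\nu T .$$
Its average hit is $\Phi^*:=\frac1{RT}\sum_rH_r^*$.

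The genie gets its first cache of each block for free, which only strengthens our guarantee. The genies in our lower bounds pay for that cache too. The price $\delta_t$ appears in the queue and the analysis of [1], but not in the displayed form of the genie's problem there. Our lower bounds cover both readings: their genies fetch only at the lower of two prices, which can be taken to be $1$.

**Assumption 1** *For all $f$ and $t$, $0\le\theta_{f,t}\le d_{\max}$ and $0\le\delta_{\min}\le\delta_t\le\delta_{\max}$. Writing*
$$n:=\frac FC,\qquad P:=\frac{\delta_{\max}}{\delta_{\min}},\qquad M:=\frac{2C\delta_{\max}}{\nu},$$
*we assume $1\le M\le T$.*

The model of [1] has no positive lower bound on prices, which corresponds to $P=\infty$. If $M<1$, the budget never binds. The condition $M\le T$ says that the budget of a block pays for one refill.

Call a fraction $\alpha$ *achievable* for $T$ if there are numbers $\epsilon_R\to0$ and, for each $R$, a policy that is given all demands in advance, such that
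$$\mathbb E\Phi\ge\alpha\Phi^*-\epsilon_R\quad\text{and}\quad\mathbb E\Psi\le\nu+\epsilon_R$$
for all demand and price sequences. Let $\alpha_T^*$ be the supremum of the achievable fractions. We study $\alpha^*:=\limsup_{T\to\infty}\alpha_T^*$.

### 2.1. DPP with Reservations (DPP-Reserve) Algorithm

At the start of a block, the algorithm receives forecasts $\hat\Theta_t\in[0,d_{\max}]^F$ for the slots of that block. A *reservation* $j=(f,t,u)$ fetches file $f$ in slot $t$ and holds it through slot $u\ge t$ of the same block. It *covers* the slots $t,\dots,u$, and its price is $\delta_j:=\delta_t$.

Given amounts $x=(x_j)\ge0$, let $L_{f,s}(x)$ be the total amount of the reservations of $f$ that cover $s$, and let $L_s:=\sum_fL_{f,s}$. Define the gain, the nominal cost and the *residual value* of $j=(f,t,u)$ by
$$G(x):=\sum_{f,s}\hat\theta_{f,s}\min\{1,L_{f,s}\},\qquad c(x):=\sum_j2\delta_jx_j,\qquad v_j(x):=\sum_{s=t}^u\hat\theta_{f,s}\mathbf 1\{L_{f,s}<1\}.$$
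Then $v_j$ is the right derivative of $G$ in $x_j$, and it is nonincreasing in $x$.

> **Algorithm 1: DPP-Reserve** (parameter $V>0$)
>
> Set $Q_0=0$. For each block $r=0,\dots,R-1$:
> 1. Set $q=Q_r/V$ and clear all reservations.
> 2. In each slot $t$ of the block, observe $\delta_t$ and compute a target $Y_t\in[0,1]^F$ with $\mathbf 1^\top Y_t\le C$, using Rule A or Rule B. Raise $X_{t-1}$ coordinatewise to $\max\{X_{t-1},Y_t\}$. Then remove the excess over $C$ without going below $Y_t$. The result is $X_t$.
> 3. With $c_r$ the fetching cost paid in the block, set $Q_{r+1}=\max\{Q_r+c_r/T-\nu,\,0\}$.

**Rule A (congestion prices).** Let $K=K_A>3$ be the solution of $e^K=(K+2)^3\min\{n,M\}$, and put $\lambda:=(K+3)q/2$. Let $S_s$ be the sum of the $C$ largest entries of $\hat\Theta_s$, and define
$$W_s(x):=KS_s\,e^{K(L_s(x)/C-1)},\qquad W:=\sum_sW_s .$$
In slot $t$, keep the earlier amounts fixed. Choose amounts in $[0,1]$ for the reservations starting at $t$ so as to maximize the concave function $G-\lambda c-W$.

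List the reservations covering $t$ by decreasing last slot, breaking ties in a fixed order, and keep the first $C$ units. Let $Y_{f,t}$ be the kept amount of file $f$, truncated at $1$.

**Rule B (value lanes; for $P<\infty$).** Let $K=K_B>6$ be the solution of $K+\ln K=\ln P+8$. At the start of the block, compute a plan $x^0\ge0$ that maximizes
$$\sum_j\big(v_j(0)-2q\delta_{\max}\big)x_j\quad\text{subject to}\quad L_{f,s}\le1,\ \ L_s\le C\ \text{ for all }f,s.$$

A second vector $x^1$ is built online as the sum of $J:=\lceil(K+1)(K-6)\rceil$ *lanes*, numbered $0,\dots,J-1$. If $q=0$, we leave $x^1=0$. Otherwise let $y_i:=Kq\delta_{\min}(1+1/K)^i$. Lane $i$ is *open* in slot $t$ if $Kq\delta_t\le y_{i+1}$. It is *full* if its reservations covering $t$ have total amount $C/J$.

In slot $t$, process the open lanes in turn. While lane $i$ is not full and some $j=(f,t,u)$ has $v_j(x^1)\ge y_i$, choose such a $j$ with the smallest $u$. Increase its amount in lane $i$ until the lane is full or one more load $L_{f,s}(x^1)$ reaches $1$. Each step fills a lane or saturates a new pair $(f,s)$, so the loop ends. The target is
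$$Y_{f,t}:=\tfrac2K\,L_{f,t}(x^0)+\big(1-\tfrac2K\big)\min\{1,L_{f,t}(x^1)\}.$$

Put $\alpha_A:=1/(K_A+4)$ and $\alpha_B:=1/K_B$, with $\alpha_B:=0$ if $P=\infty$. The algorithm uses the rule with the larger value, and we write $\alpha:=\max\{\alpha_A,\alpha_B\}$.

## 3. PERFORMANCE LIMITS AND GUARANTEES

Our main result is the following impossibility theorem, which is proved in Sec. 8.

**Theorem 1** *Let $a,b\ge1$, $\gamma:=\min\{a,b\}$ and $m:=\lceil\gamma^2\rceil$. Suppose that*
$$n\ge3(m+1)^3e^b,\qquad P\ge ae^a,\qquad M\ge(m+1)^3ae^{a+b}.\tag{1}$$
*There are a fixed demand sequence, constants $T_0,\phi>0$ and, for each $T\ge T_0$, a random two-valued price sequence with the following property. For all $R\ge1$ and $\kappa\ge1$, we have $\mathbb E\Phi^*\ge\phi$, and every policy with $\mathbb E\Psi\le\kappa\nu$ satisfies*
$$\mathbb E\Phi\le\Big(\frac1a+\frac1b+\frac{50\kappa}{\gamma^2}\Big)\mathbb E\Phi^*.\tag{2}$$
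*The policy may know the entire demand sequence and the law of the prices.*

The next theorem is proved in Sec. 9. Let $B:=2C\delta_{\max}$ and $\mathtt{err}:=\frac1{RT}\sum_t\|\hat\Theta_t-\Theta_t\|_2$.

**Theorem 2** *Under Assumption 1, for all demands, forecasts and prices, and all $R\ge1$ and $V>0$, DPP-Reserve achieves the following.*

*(1) The average hit satisfies*
$$\Phi\ge\alpha\Phi^*-\frac{B^2}{2V}-2\sqrt C\,\mathtt{err}.$$

*(2) The average fetching cost satisfies*
$$\Psi\le\nu+\frac{VCd_{\max}/\nu+B}{R}.$$

With exact forecasts and $V=\sqrt R$, Theorem 2 gives $\alpha^*\ge\alpha$. Writing $\Gamma:=\min\{n,M\}$, we have
$$1/\alpha_A=\ln\Gamma+\mathcal O(\ln\ln\Gamma),\qquad 1/\alpha_B=\ln P-\ln\ln P+\mathcal O(1).$$
In the other direction, Theorem 1 with $\kappa=2$ gives $\alpha^*\le1/a+1/b+100/\gamma^2$ whenever (1) holds. For the three cases below we take, respectively,

- $a=b=\Lambda/2-4\ln\Lambda$;
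- $a=\ln^2n$ and $b=\ln n-7\ln\ln n$;
- $a=\ln P-\ln\ln P$ and $b=\ln^2P$.

For large parameters, $m+1$ is then at most $\Lambda^2$, $\ln^2n$ and $\ln^2P$, respectively, and (1) follows by substitution. In the last two cases $\alpha^*\le1/\gamma+101/\gamma^2$, so $1/\alpha^*\ge\gamma-101$. We obtain the following.

**Corollary 1** *The following hold uniformly in the cache size $C$.*

*(i) As $\Lambda:=\ln\min\{n,P,M\}\to\infty$,*
$$\frac{1-o(1)}{\Lambda}\le\alpha^*\le\frac{4+o(1)}{\Lambda}.$$

*(ii) If $n\to\infty$ and $\ln\min\{P,M\}\ge2\ln^2n$, then $1/\alpha^*=\ln n+\mathcal O(\ln\ln n)$.*

*(iii) If $P\to\infty$ and $\ln\min\{n,M\}\ge2\ln^2P$, then $1/\alpha^*=\ln P-\ln\ln P+\mathcal O(1)$.*

**Remark:** Case (ii) includes the model of [1] with a small budget. Fix $T$, use an exact predictor, and take $V=\sqrt R$ with $R\to\infty$. Corollary 1 of [1] then makes both the loss and the budget violation vanish, with probability as close to one as desired. Hits and costs are bounded, so the expected loss and violation would be arbitrarily small, contradicting (2).

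The discrepancy can be located. In the notation of [1], the bound in Theorem 1 there contains the term $C\delta_{\max}\log(2DR/\delta)/(\alpha V)$, where $\log D\ge4\alpha Vd_{\max}CT/\nu$. This term is at least $4C^2\delta_{\max}d_{\max}T/\nu$ for all $V$ and $R$, and it is missing from the corollary. Our Theorem 2 shows that a $1/V$-$V$ trade-off does hold once the genie's hit is multiplied by $\alpha$.

## 4. AN ILLUSTRATIVE EXAMPLE

DPP-Reserve uses a forecast for the whole block, whereas [1] predicts one slot. Short forecasts can be exponentially worse, even if all prices are known.

**Proposition 1** *Let $n$ and $\omega\ge1$ be integers, let $P<\infty$ and $\nu=2C\delta_{\min}/(\omega+1)$, and let $T$ be a multiple of $\omega+1$. There are periodic prices and random demands with $\Phi^*=Cd_{\max}/(\omega+1)$ for which the following holds. If a policy sees the demands only up to slot $t+\omega-1$ when choosing $X_t$, and $\mathbb E\Psi\le\kappa\nu$, then $\mathbb E\Phi\le(1/n+\kappa/P)\Phi^*$.*

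*Proof:* Split the files into $n$ groups of size $C$, and split time into frames of $\omega+1$ slots. The price is $\delta_{\min}$ in the first slot of a frame and $\delta_{\max}$ in the others. In the last slot of each frame, an independent uniformly random group has demand $d_{\max}$ per file. All other demands are zero.

The genie loads the right group in the first slot and earns $Cd_{\max}$ per frame within its budget. The policy's cache in the first slot is independent of that group, so it is worth $Cd_{\max}/n$ in expectation. Each unit fetched later in the frame costs $2\delta_{\max}$ and adds at most $d_{\max}$. The budget allows on average $\kappa\nu(\omega+1)/(2\delta_{\max})=\kappa C/P$ such units per frame. ∎

For instance, take $F=4C$, prices alternating between $1$ and $4$, and $\nu=C$. A policy that keeps to the budget and has an exact one-slot predictor earns at most half of the genie's hit.

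## 5. CONCLUSIONS

We studied caching under a fetching budget when the demands are known and the prices are not. For fractional caches and long blocks, the best achievable fraction of the lookahead genie's hit is of order $1/\ln\min\{n,P,M\}$. Neither better demand prediction nor a constant factor more budget removes this loss. We found the leading constant in two regimes, and the second-order term in one of them. When the logarithms of the parameters are comparable, our bounds leave the constant between $1$ and $4$. The impossibility results also apply to integral caches, but we have not analyzed a rounding of DPP-Reserve.

## 6. REFERENCES

[1] Shashank P. and B. N. Bharath, "Online caching with fetching cost for arbitrary demand pattern: A drift-plus-penalty approach," in *IEEE ICASSP*, 2023.

[2] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," in *IEEE CDC*, 2010.

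[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan and Claypool, 2010.

[4] G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, "Learning to cache with no regrets," in *IEEE INFOCOM*, 2019.

[5] S. Mukhopadhyay and A. Sinha, "Online caching with optimal switching regret," in *IEEE ISIT*, 2021.

[6] N. Mhaisen, A. Sinha, G. Paschos, and G. Iosifidis, "Optimistic no-regret algorithms for discrete caching," arXiv:2208.06414, 2022.

[7] A. Borodin, N. Linial, and M. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, 1992.

[8] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Machine Learning*, vol. 39, 2000.

[9] J. Altschuler and K. Talwar, "Online learning over a finite action set with limited switching," in *COLT*, 2018.

[10] R. Patel, "When is tracking affordable? A movement-budget feasibility threshold for dynamic regret," arXiv:2611.02812, 2026.

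[11] S. O. Somuyiwa, A. György, and D. Gündüz, "A reinforcement-learning approach to proactive caching in wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 36, 2018.

[12] N. Mhaisen, G. Iosifidis, and D. Leith, "Online caching with optimistic learning," arXiv:2202.10590, 2022.

[13] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

[14] R. Canetti and S. Irani, "Bounding the power of preemption in randomized scheduling," *SIAM J. Comput.*, vol. 27, 1998.

[15] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-competitive on-line routing," in *IEEE FOCS*, 1993.

[16] N. Buchbinder and J. Naor, "Online primal-dual algorithms for covering and packing," *Math. Oper. Res.*, vol. 34, 2009.

[17] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén, "Competitive non-preemptive call control," in *ACM-SIAM SODA*, 1994.

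[18] U. Faigle and W. M. Nawijn, "Note on scheduling intervals on-line," *Discrete Appl. Math.*, vol. 58, 1995.

[19] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Programming Study*, vol. 8, 1978.

## 7. USEFUL LEMMA

Fix a block, and let $H^*$ be the value of `Problem (*)` with the forecasts in place of the demands.

**Lemma 1** *(a) In Algorithm 1, $X_t\ge Y_t$ and $\|X_t-X_{t-1}\|_1\le2\|(Y_t-Y_{t-1})_+\|_1$, where $Y_0:=0$.*

*(b) There are amounts $x^*$ with $L_{f,s}(x^*)\le1$, $L_s(x^*)=C$, $c(x^*)\le2\nu T$ and $\sum_jx_j^*v_j(0)=H^*$. For every $x\ge0$, they satisfy*
$$H^*\le G(x)+\sum_jx_j^*v_j(x).\tag{3}$$

*Proof:* (a) The update adds mass $\|(Y_t-X_{t-1})_+\|_1$ and removes the same mass, which is possible because $\mathbf 1^\top Y_t\le C$. Now use $X_{t-1}\ge Y_{t-1}$.

(b) Let $X^*$ be optimal. Define $x^*_{(f,t,u)}$ as the measure of the set of $h\in(0,1)$ for which $\{t,\dots,u\}$ is a maximal run of slots of the block with $X^*_{f,s}>h$. Then $L_{f,s}(x^*)=X^*_{f,s}$.

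The total amount starting in the first slot is $C$. In a later slot $t$ it is $\frac12\|X_t^*-X_{t-1}^*\|_1$. Hence $c(x^*)\le2C\delta_{\max}+\nu T\le2\nu T$.

Finally, split $H^*=\sum_{f,s}\hat\theta_{f,s}X^*_{f,s}$ according to whether $L_{f,s}(x)\ge1$. The pairs where this holds contribute at most $G(x)$. The others contribute exactly $\sum_jx_j^*v_j(x)$. ∎

## 8. PROOF OF THE MAIN RESULT

We begin with the idea. At every moment, some files are very popular for a short time and others are mildly popular for a long time. The best files to fetch in a cheap slot depend on the wait until the next cheap slot. We choose the law of this wait so that $m+1$ time scales contribute equally to the genie. Any one file profits from only about $m/a+m/b$ of them.

Scale the demands so that $d_{\max}=1$. We repeatedly use $\sum_{i\ge1}e^{-\xi i}\le1/\xi$ for $\xi>0$. For levels $k=0,\dots,m$, put
$$d_k:=e^{-bk/m},\qquad z_k:=e^{(a+b)k/m},\qquad\pi_k:=\frac{e^{-ak/m}}Z,\qquad Z:=\sum_{k=0}^me^{-ak/m}\le1+\frac ma .$$
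Thus $\pi$ is a probability vector and $\pi_kd_kz_k=1/Z$.

Define $\sigma$ by $m\sigma\sum_k\pi_kz_k=2M/(ae^a)$. Since $\sum_k\pi_kz_k\le(m+1)e^b/Z$ and $Z\ge1$, condition (1) gives $\sigma\ge m$. Let
$$w_k:=\lceil\sigma z_k\rceil,\qquad U:=\frac{m\sigma}Z,\qquad\mu:=\sum_k\pi_k\,mw_k .$$
Then
$$\sigma z_k\le w_k\le\Big(1+\frac1m\Big)\sigma z_k,\qquad\frac{2M}{ae^a}\le\mu\le\frac{4M}{ae^a},\qquad\mu\le2(m+1)e^bU.\tag{4}$$

**Demands.** Let $n_0:=\lceil2(m+1)^2e^b\rceil$. By (1), we can form $n_0$ groups of $C$ files for each level, with all groups disjoint. For $i\in\mathbb Z$, the $i$-th *window* of level $k$ consists of the slots $t$ with
$$iw_k<t\le(i+m+1)w_k .$$
During this window, each file in group $i\bmod n_0$ of level $k$ has demand $d_k$. All other demands are zero. Windows of the same group are disjoint, because $n_0\ge m+1$.

Any $mw_k$ consecutive slots lie in a single window of level $k$. Also, a file of level $k$ is active for $(m+1)w_k$ slots in each period of $n_0w_k$ slots. Its total demand over any $\ell$ consecutive slots is therefore at most
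$$D_k(\ell):=d_k\min\{\ell,(m+1)w_k\}+\frac{\ell}{2(m+1)e^b}.\tag{5}$$
The second term bounds the complete periods, and the first bounds the remainder.

**Prices.** Cut each block into consecutive *gaps*, truncating the last one at the end of the block. Each gap independently has level $k$ with probability $\pi_k$, and its length is then $mw_k$. The price is $\delta_{\mathrm{lo}}:=\delta_{\max}/(ae^a)$ in the first slot of a gap and $\delta_{\max}$ in its other slots. By (1), $\delta_{\mathrm{lo}}\ge\delta_{\min}$.

Let $N_T$ be the number of gaps in a block. Gap lengths are bounded and have mean $\mu$. Hence $N_T/T\to1/\mu$ almost surely and in mean. Below, $o(1)$ refers to $T\to\infty$ and does not depend on the block, on $R$, on $\kappa$ or on the policy.

### 8.1. Average cache hit of the genie

At the start of a gap of level $k$, the genie loads a group of level $k$ whose window contains the gap. It holds that group throughout the gap. By (4), this costs at most
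$$2C\delta_{\mathrm{lo}}=\frac{\nu M}{ae^a}\le\frac{\nu\mu}2$$
per gap. The schedule is thus feasible whenever $N_T\le2T/\mu$, which almost surely holds for all large $T$.

A complete gap earns in expectation $C\sum_k\pi_kd_kmw_k\ge C(m+1)U$. The strong law of large numbers and Fatou's lemma give
$$\mathbb E\Phi^*\ge(1-o(1))\,\frac{CU}{\mu}\,(m+1).\tag{6}$$
In particular, we may take $\phi:=CU(m+1)/(2\mu)$.

### 8.2. Average cache hit of an arbitrary policy

Consider a gap that starts in slot $t$. For every slot $s$ of the gap,
$$X_s\le X_t+\sum_{t<s'\le s}(X_{s'}-X_{s'-1})_+ .\tag{7}$$
We bound the hit due to each of the two terms.

*The cache chosen in the cheap slot.* The prices up to slot $t$ are determined by the earlier gaps. Conditional on those gaps and on the policy's randomness, $X_t$ is fixed and the untruncated length $\ell$ of the current gap has its original law. For each level $k$,
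$$\sum_{i=0}^m\pi_id_k\min\{z_i,z_k\}=\frac1Z\Big(\sum_{i\ge k}e^{-a(i-k)/m}+\sum_{i<k}e^{-b(k-i)/m}\Big)\le\frac1Z\Big(1+\frac ma+\frac mb\Big).$$
By (4), $\min\{mw_i,(m+1)w_k\}\le(1+1/m)^2m\sigma\min\{z_i,z_k\}$. Also by (4), the second term of (5) has mean at most $U$. Hence, for every $k$,
$$\mathbb ED_k(\ell)\le hU,\qquad h:=\Big(1+\frac1m\Big)^2\Big(1+\frac ma+\frac mb\Big)+1 .$$
Since $\mathbf 1^\top X_t=C$, the first term of (7) earns at most $ChU$ per gap in conditional expectation. It therefore earns at most $ChU\,\mathbb EN_T$ per block.

*Fetches in expensive slots.* Every gap has length $\ell\le mw_m\le2m\sigma e^{a+b}$. So (4) and (5) give
$$D_k(\ell)\le4m\sigma e^a+m\sigma e^a=5UZe^a.$$
Each unit of mass in the second term of (7) thus earns at most $5UZe^a$ in its gap, and it costs $2\delta_{\max}$. The expected mass of this kind, averaged over the slots, is at most $\kappa\nu/(2\delta_{\max})=\kappa C/M$.

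Add the two contributions and use $1/M\le4/(\mu ae^a)$ from (4). This gives
$$\mathbb E\Phi\le\frac{CU}\mu\Big((1+o(1))\,h+\frac{20\kappa Z}a\Big).\tag{8}$$
Since $m\ge\gamma^2$ and $a,b\ge\gamma\ge1$,
$$\frac h{m+1}=\Big(1+\frac1m\Big)\Big(\frac1m+\frac1a+\frac1b\Big)+\frac1{m+1}\le\frac1a+\frac1b+\frac5{\gamma^2},$$
$$\frac{20\kappa Z}{a(m+1)}\le20\kappa\Big(\frac1{am}+\frac1{a^2}\Big)\le\frac{40\kappa}{\gamma^2}.$$
Dividing (8) by (6), we get $\mathbb E\Phi/\mathbb E\Phi^*\le(1+o(1))(1/a+1/b+45\kappa/\gamma^2)$. Choose $T_0\ge M$ so that, for $T\ge T_0$, this $o(1)$ is at most $5/(2\gamma^2+45)$ and the one in (6) is at most $1/2$. Then (2) holds for all $\kappa\ge1$. ∎

## 9. PROOF OF THEOREM 2

The proof rests on a bound for a single block, which is proved in Secs. 10 and 11.

**Lemma 2** *Fix a block, a value $q\ge0$ and any prices. Let $H$ be the algorithm's hit on the forecasts and $c$ its fetching cost in the block. Then*
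$$H-\alpha H^*\ge q(c-\nu T)\qquad\text{and}\qquad qc\le Cd_{\max}T.\tag{9}$$

### 9.1. Average cache hit

Write $\hat H_r$ and $\hat H_r^*$ for the values of $H$ and $H^*$ in block $r$. Both $c_r/T$ and $\nu$ lie in $[0,B]$. The queue update and (9) give
$$\frac{Q_{r+1}^2-Q_r^2}2\le\frac{B^2}2+Q_r\Big(\frac{c_r}T-\nu\Big)\le\frac{B^2}2+\frac VT\big(\hat H_r-\alpha\hat H_r^*\big).$$
Summing over $r$ yields $\frac1{RT}\sum_r(\hat H_r-\alpha\hat H_r^*)\ge-B^2/(2V)$.

Every $X\in\mathcal X$ has $\|X\|_2\le\sqrt C$, and the genie's feasible set does not depend on the demands. Replacing forecasts by demands therefore changes each of the two average hits by at most $\sqrt C\,\mathtt{err}$. This proves part (1).

### 9.2. Average fetching cost constraint

If $Q_r\ge VCd_{\max}/\nu$, the second inequality in (9) gives $c_r\le\nu T$, and the queue does not grow. Otherwise it grows by at most $B$. Hence $Q_R\le VCd_{\max}/\nu+B$. Since $Q_R\ge\sum_r(c_r/T-\nu)=R(\Psi-\nu)$, part (2) follows. ∎

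## 10. PROOF OF LEMMA 2 FOR RULE A

Let $x$ be the final amounts in the block, and write $G=G(x)$, $W=W(x)$ and $W^0=W(0)$.

*Cost.* Suppose $j$ covers both $t-1$ and $t$. Every reservation ahead of $j$ in the list of slot $t-1$ ends no earlier than $j$, so it is also ahead of $j$ in slot $t$. The kept amount of $j$ therefore never increases. Thus $\|(Y_t-Y_{t-1})_+\|_1$ is at most the total amount starting at $t$.

By Lemma 1(a), the actual cost is at most $c(x)$, and the actual hit is at least that of the targets. It suffices to prove (9) with $c:=c(x)$ and $H:=\sum_s\hat\Theta_s^\top Y_s$.

*Overflow.* If $L_s\le C$, everything covering $s$ is kept in slot $s$. Otherwise let $z:=L_s/C>1$. The vector $(\min\{1,L_{f,s}\}/z)_f$ lies in $[0,1]^F$ and has sum at most $C$. So slot $s$ contributes at most $zS_s\le S_se^{K(z-1)}=W_s/K$ to $G$. Hence
$$G\le H+W/K.\tag{10}$$

*Monotonicity.* Adding no reservation is always allowed, so $G-\lambda c-W\ge-W^0$. With (10), this gives
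$$0\le(1-1/K)\,W\le H-\lambda c+W^0.\tag{11}$$

*Optimality.* Just after the maximization in slot $t$, every $j=(f,t,u)$ satisfies
$$v_j\le2\lambda\delta_j+\frac KC\sum_{s=t}^uW_s .$$
If $x_j<1$, this says that a right derivative is nonpositive. If $x_j=1$, then $v_j=0$. Later slots only decrease $v_j$ and increase $W_s$, so the inequality holds for the final $x$. Multiplying by $x_j^*$, summing, and applying Lemma 1(b), we get
$$H^*\le G+2\lambda\nu T+KW.\tag{12}$$

*Initial penalty.* The uniform cache $(C/F)\mathbf 1$ earns at least $S_s/n$ in slot $s$ and never moves. Alternatively, mix the top $C$ files of each slot, with weight $1/M$, with a fixed cache. This earns at least $S_s/M$ and costs at most $2C\delta_{\max}/M=\nu$ per slot. Both schedules are feasible for the genie, so $\sum_sS_s\le\min\{n,M\}H^*$. By the choice of $K$,
$$(K+2)W^0\le\frac{K}{(K+2)^2}H^*\le\frac{H^*}{K+4}.\tag{13}$$

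For $K\ge3$, we have $(K+1/K)/(1-1/K)\le K+2$. Combining (10)–(13),
$$\begin{aligned}H^*&\le H+(K+2)(H-\lambda c+W^0)+2\lambda\nu T\\&\le(K+3)H-2\lambda(c-\nu T)+\frac{H^*}{K+4}.\end{aligned}$$
Substituting $2\lambda=(K+3)q$ and dividing by $K+3$ gives the first inequality of (9) with $\alpha_A$. For the second, (11) and (13) give $3qc\le\lambda c\le H+W^0\le2Cd_{\max}T$. ∎

## 11. PROOF OF LEMMA 2 FOR RULE B

Write $G^i=G(x^i)$ and $c^i=c(x^i)$ for the final amounts, $i=0,1$. Both vectors have $L_s\le C$, so the targets are valid. A load increases only when a reservation starts. By Lemma 1(a), it suffices to prove (9) with
$$H:=\tfrac2KG^0+\big(1-\tfrac2K\big)G^1,\qquad c:=\tfrac2Kc^0+\big(1-\tfrac2K\big)c^1 .$$

*The plan.* Call $j$ *high* if $v_j(0)\ge4q\delta_{\max}$, and let $H^*_{\mathrm{hi}}:=\sum_{j\text{ high}}x_j^*v_j(0)$. The restriction of $x^*$ to the high reservations is feasible for the linear program defining $x^0$. Its objective value is at least $H^*_{\mathrm{hi}}/2$. Hence
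$$2(G^0-qc^0)\ge H^*_{\mathrm{hi}}.\tag{14}$$
If $q=0$, every reservation is high and (14) proves (9). Assume now that $q>0$.

*Gain and cost of the lanes.* Let $A_i$ be the total amount placed in lane $i$. Each unit placed there raises $G(x^1)$ by at least $y_i$, so $\sum_iy_iA_i\le G^1$. A lane is used only when it is open, so
$$Kqc^1\le2\sum_iy_{i+1}A_i\le2(1+1/K)G^1 .$$
Together with (14), this yields
$$K(H-qc)\ge H^*_{\mathrm{hi}}+(K-4-2/K)\,G^1\ge0.\tag{15}$$
In particular $qc\le H\le Cd_{\max}T$, which is the second inequality of (9).

*Comparison with the genie.* Let $\bar v_j:=v_j(x^1)$ be the final residual value. Let $\mathcal J_i$ be the set of $j$ such that $\bar v_j\ge y_i$ and lane $i$ is open in the first slot of $j$. We claim that
$$\sum_{j\in\mathcal J_i}x_j^*\le JA_i .\tag{16}$$

Take $j=(f,t,u)\in\mathcal J_i$. Residual values only decrease, so $j$ is eligible for lane $i$ throughout slot $t$. The lane is therefore full at the end of that slot. Consider any of its reservations that covers $t$, and say it was placed in slot $t'\le t$. At that moment $(f,t',u)$ had residual value at least $\bar v_j\ge y_i$, so it was eligible too. The rule chooses the earliest last slot, so the placed reservation ends by slot $u$.

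Thus an amount of at least $C/J$ in lane $i$ has its last slot in $\{t,\dots,u\}$. Multiply this statement by $x_j^*$ and sum over $\mathcal J_i$. A unit of lane $i$ with last slot $s$ is counted with weight at most $L_s(x^*)=C$. Hence $(C/J)\sum_{j\in\mathcal J_i}x_j^*\le CA_i$, which is (16).

*Summing over lanes.* Since $\ln(1+1/K)\ge1/(K+1)$ and $Ke^K=e^8P$,
$$y_J\ge Kq\delta_{\min}e^{K-6}=e^2q\delta_{\max}\ge4q\delta_{\max}.$$
Suppose $j$ is not high and $\bar v_j>Kq\delta_j$. Then $[Kq\delta_j,\bar v_j]\subseteq[y_0,y_J]$. Each interval $[y_i,y_{i+1}]$ has length $y_i/K$, and if it meets $[Kq\delta_j,\bar v_j]$, then $j\in\mathcal J_i$. So every $j$ that is not high satisfies
$$\bar v_j\le Kq\delta_j+\frac1K\sum_{i:\,j\in\mathcal J_i}y_i .$$
Apply (3) with $x=x^1$, and use (16) together with $\sum_j\delta_jx_j^*=c(x^*)/2\le\nu T$. This gives
$$H^*\le G^1+H^*_{\mathrm{hi}}+Kq\nu T+\frac JK\sum_iy_iA_i\le H^*_{\mathrm{hi}}+\Big(1+\frac JK\Big)G^1+Kq\nu T .$$
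Finally, $J\le K^2-5K-5$, so $1+J/K\le K-4-2/K$. By (15), $H^*\le K(H-qc)+Kq\nu T$. This is the first inequality of (9) with $\alpha_B$. ∎
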